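# Zero Sets and Sharp Stability of Girsanov Regularizers for Open Quantum Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wiener KL and the drift-variance regularizer of Moody et al. measure how far the homodyne record of a controlled quantum system is from Brownian motion with zero or constant drift. When each Lindblad operator is Hermitian or squares to zero, they are known to vanish only on decoherence-free evolutions. We replace this hypothesis by spectral conditions that are necessary and sufficient for a single channel, and that every operator satisfies at all but finitely many local-oscillator phases. We also prove stability: a regularizer of size $r$ bounds the leakage from the protected subspace by a power of $r$, with a constant independent of the control. The worst-case leakage has exact order $r^{1/2}$ for dephasing. For a decay channel on at least three levels, it has exact order $(r\log\frac1r)^{1/2}$ under the Wiener KL and $(r\log^2\frac1r)^{1/3}$ under the drift variance. For the class $L^m=0$, the optimal exponents are $1/(2m-2)$ and $1/(2m-1)$.

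## 1 Introduction

A controller can protect an open quantum system by keeping it in a decoherence-free subspace (DFS) [2]. The QMaxCal framework of Moody, Mensch, Cheng, Bolhuis and Welling [1] encourages such routes through two penalties on the measurement record, $\mathrm{KL_W}$ and $R_{\rm DV}$. Its main theorem concerns channels that are Hermitian or satisfy $L^2=0$, with nonzero monitored quadrature. For these, $\mathrm{KL_W}$ vanishes exactly on the joint kernel of the channels, and $R_{\rm DV}$ exactly on DFS evolutions.

This leaves two questions. The first is which other channels are admissible, since the hypothesis already excludes a damped three-level ladder and the collective decay of two qubits. The second is what a small positive penalty guarantees, since an optimizer rarely reaches zero. Such a guarantee should be uniform in the control. Otherwise increasingly fast pulses might lower the penalty while the decoherence persists.

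Our contributions are as follows.

1. We give **spectral criteria for the zero sets**, sufficient for any number of channels and necessary for one. For piecewise-constant controls we give an exact criterion for any number of channels (Theorem 1).
2. We prove **stability bounds that are uniform over all open-loop controls**, with explicit rates for normal and nilpotent channels (Theorem 2). They extend to heterodyne and inefficient detection, and they bound the infidelity caused by the noise.
3. We construct **protocols attaining these rates**, including the logarithmic factors for decay channels (Theorem 3).

## 2 Related Work

**Divergences between records.** The closest result is [1, Theorem 1], together with its corollary on heterodyne detection of arbitrary channels. Both are qualitative. Their proofs use the fact that a constant expectation value has no martingale part, and we iterate a quantitative form of that observation. Bugu and Ozaydin [3] determine trade-offs between record divergence and feedback effort for a qubit monitored in $\sigma_z$. They too use a potential that the Hamiltonian cannot change, in their case a function of the Bloch length.

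**Purification and observability.** Subspaces on which all measured quadratures have constant expectation are the obstruction to purification of quantum trajectories [4, 5]. Distinct mean signals are the usual nondegeneracy assumption for non-demolition measurements [6]. Those results concern long times and a fixed generator, whereas we work on a finite horizon with arbitrary drives. The invariant space of observables in our proof of Theorem 1(c) is of the kind used in quantum observability [7].

**Norris-type estimates and elliptical potentials.** Norris's lemma [8] says that a small semimartingale has a small diffusion coefficient with high probability. Its constants depend on bounds for the drift, which here contains the control. We avoid this dependence by adapting the log-determinant argument of the elliptical potential lemma [9, Lemma 11] to the second moment of the quantum state.

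## 3 Background

### 3.1 Quantum trajectories

A *model* consists of a Hilbert space $\mathcal H$ of dimension $N<\infty$, a horizon $T>0$, and Lindblad operators $L_1,\dots,L_K$. Local-oscillator (LO) phases are absorbed into the $L_k$, and $X_k=L_k+L_k^\dagger$. A *protocol* consists of a deterministic unit vector $\psi_0$ and a deterministic, bounded, measurable Hamiltonian $H(t)$. **Constants $C$ depend on the model and never on the protocol.**

Under homodyne detection, the conditional state $\pi_t=\psi_t\psi_t^\dagger$ and the records $I_k$ obey

$$
d\pi=\mathcal L_t\pi\,dt+\sum_k\xi_k\,dW_k,\qquad dI_k=\alpha_k\,dt+dW_k. \tag{1}
$$

Here the $W_k$ are independent Brownian motions, $\alpha_k=\operatorname{tr}X_k\pi$, and $\xi_k=L_k\pi+\pi L_k^\dagger-\alpha_k\pi$. The generator is $\mathcal L_t=-i[H(t),\cdot\,]+\mathcal D$, with $\mathcal D\pi=\sum_k(L_k\pi L_k^\dagger-\frac12\{L_k^\dagger L_k,\pi\})$. We write $P$ for the law of the records and $\mathbb E$ for its expectation.

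We also use the standard linear form of (1) [10; 5, Section 2]. Under the Wiener measure $P_W$, with expectation $\mathbb E_W$, let

$$
d\phi=\Big(-iH-\tfrac12\sum_kL_k^\dagger L_k\Big)\phi\,dt+\sum_kL_k\phi\,dI_k,\qquad \phi_0=\psi_0. \tag{2}
$$

Then $\|\phi_t\|^2$ is the density martingale of $P$ with respect to $P_W$, and $\psi_t=\phi_t/\|\phi_t\|$. The mean state is $\rho_t=\mathbb E\pi_t=\mathbb E_W\phi_t\phi_t^\dagger$.

For $\beta\in\mathbb C^K$, the *shift*

$$
L_k\to L_k-\beta_k,\qquad H\to H+H_\beta,\qquad H_\beta=\tfrac i2\sum_k(\bar\beta_kL_k-\beta_kL_k^\dagger), \tag{3}
$$

leaves the equation for $\pi$ unchanged and lowers $\alpha_k$ by $2\operatorname{Re}\beta_k$.

### 3.2 Regularizers and leakage

Put $R_k(c)=\frac12\mathbb E\int_0^T(\alpha_k-c)^2dt$ and $\bar\alpha_k=T^{-1}\mathbb E\int_0^T\alpha_k\,dt$. The regularizers of [1] are

$$
\mathrm{KL_W}=\sum_kR_k(0),\qquad R_{\rm DV}=\sum_k\min_{c\in\mathbb R}R_k(c)=\sum_kR_k(\bar\alpha_k).
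$$

Let $P_c$ be Brownian motion with drift $c\in\mathbb R^K$. Girsanov's theorem and $\log x\le x-1$ give

$$
\sum_kR_k(c_k)=D_{\rm KL}[P\|P_c]\le\mathbb E_{P_c}(dP/dP_c-1)^2. \tag{4}
$$

A DFS is a subspace on which every $L_k$ acts as a scalar. With $E_k(\ell)=\int_0^T\operatorname{tr}[(L_k-\ell)\rho_t(L_k-\ell)^\dagger]\,dt$, define the *leakages*

$$
E_{\ker}=\sum_kE_k(0),\qquad E_{\rm DFS}=\sum_k\min_{\ell\in\operatorname{spec}L_k}E_k(\ell).
$$

By continuity of paths, $E_{\ker}=0$ means that the trajectory almost surely stays in $\bigcap_k\ker L_k$. Likewise, $E_{\rm DFS}=0$ means that it almost surely stays in one fixed DFS, which is the notion of *DFS evolution* in [1]. For $L=\sqrt\gamma|g\rangle\langle e|$, both leakages equal $\gamma$ times the integrated excited population.

## 4 Results

### 4.1 Zero sets for general channels

We use three conditions on an operator $L$.

- **(C1)** No nonzero eigenvalue is purely imaginary.
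- **(C2)** No two orthogonal eigenvectors have distinct eigenvalues with equal real parts.
- **(C3)** Distinct eigenvalues have distinct real parts.

Condition (C3) implies (C2), and the matrix $\left(\begin{smallmatrix}i&1\\0&-i\end{smallmatrix}\right)$ shows that the converse fails. Call a nonzero subspace *silent* if it is invariant under every $L_k$ and each $\langle v,X_kv\rangle$ is constant on its unit sphere.

**Theorem 1 (Zero sets).**

(a) *If every $L_k$ satisfies (C1), then $\mathrm{KL_W}=0\iff E_{\ker}=0$ for every protocol. For $K=1$ the condition is also necessary.*

(b) *If every $L_k$ satisfies (C2), then $R_{\rm DV}=0\iff E_{\rm DFS}=0$ for every protocol. For $K=1$ the condition is also necessary.*

(c) *For arbitrary $L_1,\dots,L_K$, the equivalence in (b) holds for all piecewise-constant protocols if and only if every silent subspace is a DFS.*

Appendix B contains the proof. The operators allowed in [1, Theorem 1(c)] satisfy all three conditions, as does every nilpotent operator of any order.

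**Local-oscillator phase.** For any $L$, the operator $e^{-i\theta}L$ violates (C1) for at most $2N$ phases $\theta\in[0,2\pi)$, and (C3) for at most $N(N-1)$. A single generic quadrature per channel therefore gives the zero sets that [1] obtains by heterodyne detection.

### 4.2 Stability uniform in the control

For $0<r\le1/e$, define the worst-case leakages

$$
\Omega_{\rm W}(r)=\sup\{E_{\ker}:\mathrm{KL_W}\le r\},\qquad \Omega_{\rm DV}(r)=\sup\{E_{\rm DFS}:R_{\rm DV}\le r\}.
$$

The suprema run over all protocols, and $\sup\emptyset=0$. Set

$$
\omega_q(r)=r^{1/q}\,\big(\log(1/r)\big)^{1-1/q}.
$$

**Theorem 2 (Stability).**

(a) *If every $L_k$ satisfies (C1), then $\Omega_{\rm W}\le C\omega_q$ for some integer $q\ge2$.*

(b) *If every $L_k$ satisfies (C3), then $\Omega_{\rm DV}\le C\omega_q$ for some integer $q\ge2$. If $K=1$ and (C3) fails, then $\inf_r\Omega_{\rm DV}(r)>0$.*

(c) *If, in addition, each channel in (a) or (b) is normal or nilpotent, one may take $q=\max_kq_k$, with*

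| channel | $q_k$ in (a) | $q_k$ in (b) |
|---|---|---|
| normal | $2$ | $2$ |
| $L_k^m=0$, $m\ge2$ | $2m-2$ | $2m-1$ |

(d) *If all $L_k$ are Hermitian, then $\Omega_{\rm W}(r)+\Omega_{\rm DV}(r)\le C\sqrt r$.*

Appendix C contains the proof. Its main step bounds the Taylor coefficients of $s\mapsto\|e^{s(L_k-c/2)}\psi_t\|^2$ in terms of $R_k(c)$, with no reference to $H$. An algebraic inequality then converts these bounds into bounds on leakage.

**Consequences for control.** Every benchmark model of [1] satisfies $\Omega_{\rm W}\le C\omega_2$ and $\Omega_{\rm DV}\le C\omega_3$. If (C1) holds and the joint kernel is trivial, then $E_{\ker}$ is bounded below, so no sequence of pulses drives $\mathrm{KL_W}$ to zero. Corollary 8 treats infidelity and other detection schemes.

## 5 Examples

Three single-channel families show that the rates cannot be improved. We write $f\asymp g$ if $f/g$ stays between positive constants as $r\to0$.

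**Theorem 3 (Optimality).** *Let $K=1$.*

(a) *Dephasing. If $L$ is Hermitian and not a scalar, then $\Omega_{\rm DV}(r)\asymp\sqrt r$. If also $\ker L\ne0$, then $\Omega_{\rm W}(r)\asymp\sqrt r$.*

(b) *Decay. If $L\ne0$, $L^2=0$ and $N\ge3$, then*

$$
\Omega_{\rm W}(r)\asymp\big(r\log\tfrac1r\big)^{1/2},\qquad \Omega_{\rm DV}(r)\asymp\big(r\log^2\tfrac1r\big)^{1/3}.
$$

(c) *Ladders. For every $m\ge2$ there is an $L$ with $L^m=0$ such that, for small $r$,*

$$
\Omega_{\rm W}(r)\ge C^{-1}r^{1/(2m-2)},\qquad \Omega_{\rm DV}(r)\ge C^{-1}r^{1/(2m-1)}.
$$

The protocols are constructed in Appendix D. For dephasing, an undriven superposition suffices. For decay, the control keeps the emitted amplitude constant while reducing the effective coupling exponentially, so that earlier fluctuations fade from the record. For ladders, the emitted field has a quadrature distribution that agrees to high order with that of the vacuum or of a coherent state.

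## 6 Conclusion

For a single channel, spectral data decide whether a vanishing regularizer certifies protection, and whether that certificate is stable under arbitrarily fast control. The quantitative bounds also distinguish the two regularizers where their zero sets do not. On a decay channel they vanish on the same evolutions, but the Wiener KL gives the stronger worst-case guarantee.

**Limitations.** Outside the classes of Theorem 2(c), the exponent $q$ is not explicit. We have not determined the optimal logarithmic factors for $m\ge3$ or for a two-level decay channel. The necessity and optimality statements allow arbitrary Hamiltonians. The constants may grow with $N$, and feedback controls are not covered.

**Future directions.** An exact criterion for several channels under general time-dependent control remains open. The remark in Appendix B shows that it must differ from Theorem 1(c).

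## Appendix A. Three lemmas

**Setting.** For an operator $B$, write $\mathcal K_BY=B^\dagger Y+YB$. Fix a channel $L=L_k$ and a real $c$ with $|c|\le2\|L\|$. This range includes $0$ and $\bar\alpha_k$. Put $M=L-c/2$, $Y_j=\mathcal K_M^j\mathbb 1$, and $y_j(\psi)=\langle\psi,Y_j\psi\rangle$ for unit $\psi$. Then

$$
\|e^{sM}\psi\|^2=\sum_{j\ge0}y_j(\psi)\frac{s^j}{j!}\quad(s\in\mathbb R),\qquad y_1(\psi_t)=\alpha_k(t)-c.
$$

**Lemma 4 (Moment bound independent of the control).** *Fix an integer $q\ge2$. If $0<r\le1/e$ and $R_k(c)\le r$, then*

$$
\mathbb E\int_0^T|y_j(\psi_t)|^{2/q}\,dt\le C\omega_q(r)\qquad(1\le j\le q).
$$

*Proof.* Work in the real $N^2$-dimensional space of Hermitian matrices with the Hilbert–Schmidt inner product. On this space define the positive operators

$$
\Sigma_t=\mathbb E[\pi_t\otimes\pi_t],\qquad G_t=\sum_l\mathbb E[\xi_l\otimes\xi_l],\qquad S_t=\Sigma_t+r\,\mathrm{Id},
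$$

where $(a\otimes a)Y=a\operatorname{tr}(aY)$. Note that $r\le S_t\le1+r$. Since $\mathcal L_t$ is deterministic, Itô's formula gives $\dot\Sigma=\mathcal L_t\Sigma+\Sigma\mathcal L_t^*+G$ for almost every $t$.

*Step 1: the potential.* The operators $S$ and $\Sigma$ commute, and $-i[H,\cdot\,]$ is antisymmetric. Therefore

$$
\frac d{dt}\log\det S=\operatorname{Tr}\big[S^{-1}\Sigma(\mathcal D+\mathcal D^*)\big]+v^2,\qquad v(t)^2:=\operatorname{Tr}S_t^{-1}G_t .
$$

The Hamiltonian has dropped out. Integrating and using $0\le S^{-1}\Sigma\le1$, we get

$$
\int_0^Tv^2dt\le N^2\log(1+1/r)+2N^2T\|\mathcal D\|\le C\log(1/r). \tag{5}
$$

Moreover $G\le v^2S$, because $S^{-1/2}GS^{-1/2}$ is positive with trace $v^2$.

*Step 2: a recursion at fixed time.* Let $|Y|_t^2=\langle Y,S_tY\rangle=\mathbb E(\operatorname{tr}Y\pi_t)^2+r\|Y\|_{\rm HS}^2$. From $\xi_k=M\pi+\pi M^\dagger-y_1\pi$ we get $\operatorname{tr}Y_j\xi_k=y_{j+1}-y_1y_j$. Hence

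$$
\mathbb E(y_{j+1}-y_1y_j)^2\le\langle Y_j,GY_j\rangle\le v^2|Y_j|_t^2 .
$$

We also have $|y_1|\le2\|M\|$ and $\|Y_{j+1}\|_{\rm HS}\le2\|M\|\|Y_j\|_{\rm HS}$. The triangle inequality now gives $|Y_{j+1}|_t\le w(t)|Y_j|_t$, where $w=v+2\|M\|$. Thus $|Y_j|_t\le w^{j-1}|Y_1|_t$.

*Step 3: integration.* We have $\int_0^T|Y_1|_t^2dt=2R_k(c)+rT\|Y_1\|_{\rm HS}^2\le Cr$. By Jensen's and Hölder's inequalities,

$$
\mathbb E\int_0^T|y_j|^{2/q}\le\int_0^Tw^{2(j-1)/q}|Y_1|_t^{2/q}\le T^{1-j/q}\Big(\int_0^Tw^2\Big)^{(j-1)/q}(Cr)^{1/q}.
$$

The claim follows from (5). ∎

**Lemma 5 (Vanishing moments).** *Suppose $y_j(\psi)=0$ for $1\le j\le N^2$. Then $\psi=v_1+\dots+v_n$, where the $v_a$ are nonzero eigenvectors of $L$ with eigenvalues $c/2+i\nu_a$ and $\nu_1<\dots<\nu_n$. If $n\ge2$, then $v_1\perp v_n$.*

*Proof.* By the Cayley–Hamilton theorem for $\mathcal K_M$, every $Y_j$ with $j\ge1$ lies in the span of $Y_1,\dots,Y_{N^2}$. So $\|e^{sM}\psi\|=1$ for all real $s$.

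Let $v$ be a nonzero component of $\psi$ in a generalized eigenspace of $M$, with eigenvalue $\mu$. Spectral projections commute with $e^{sM}$, so $e^{sM}v$ is bounded on $\mathbb R$. It is also $e^{s\mu}$ times a nonzero polynomial. This forces $\operatorname{Re}\mu=0$ and $Mv=\mu v$.

It follows that $\sum_{a,b}\langle v_a,v_b\rangle e^{is(\nu_b-\nu_a)}\equiv1$. For $n\ge2$, the top frequency occurs only once, and its coefficient $\langle v_1,v_n\rangle$ must vanish. ∎

**Lemma 6 (Realizing a smaller system).** *Let $A(t)$ and $\tilde L_k(t)$ be continuous $n\times n$ matrices. Let $J_t:\mathbb C^n\to\mathcal H$ be a $C^1$ family of injective linear maps, and put $Q=J^\dagger J$. Suppose that*

$$
L_kJ=J\tilde L_k,\qquad \dot Q+A^\dagger Q+QA+\sum_k\tilde L_k^\dagger Q\tilde L_k=0 .
$$

*Then there is a continuous Hamiltonian for which $J_t\varphi_t$ solves the equation in (2) whenever $d\varphi=A\varphi\,dt+\sum_k\tilde L_k\varphi\,dI_k$. It is constant if the data are constant.*

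*Proof.* We need $-iHJ=B$, where $B=\dot J+JA+\frac12\sum_kL_k^\dagger L_kJ$. The hypotheses say that $J^\dagger B$ is skew-Hermitian. With $F=Q^{-1}J^\dagger$, the operator

$$
-iH=BF-F^\dagger B^\dagger-F^\dagger J^\dagger BF
$$

is skew-Hermitian and satisfies the requirement. ∎

In particular, let $V$ be invariant under all $L_k$. Take for $J$ a constant isometry onto $V$, and take $A=-\frac12\sum_k\tilde L_k^\dagger\tilde L_k$. We obtain a constant Hamiltonian $H_V$ that keeps in $V$ every trajectory starting there. This special case is standard; compare [11].

## Appendix B. Proof of Theorem 1

Zero leakage implies that the corresponding regularizer vanishes, because

$$
|\alpha_k-2\operatorname{Re}\ell|\le2\|(L_k-\ell)\psi_t\|. \tag{6}
$$

**Proof of parts (a) and (b).** Suppose $R_k(c)=0$. Letting $r\downarrow0$ in Lemma 4 and using continuity shows that, almost surely, $y_j(\psi_t)=0$ for all $t$ and $1\le j\le N^2$. So Lemma 5 applies at every time.

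Under (C1) with $c=0$, it gives $L_k\psi_t=0$. Under (C2) with $c=\bar\alpha_k$, it shows that $\psi_t$ is an eigenvector of $L_k$. The eigenvalue $\langle\psi_t,L_k\psi_t\rangle$ is continuous and takes values in a finite set, so it equals its deterministic initial value. This proves sufficiency.

Now let $K=1$. If (C1) fails, take a unit eigenvector $v$ with eigenvalue $i\nu\ne0$. The protocol $(v,H_{\mathbb Cv})$ has $\mathrm{KL_W}=0$ and $E_{\ker}=T\nu^2$.

If (C2) fails, take the offending orthonormal eigenvectors $v,v'$. Their span $V$ is silent, so the protocol $((v+v')/\sqrt2,H_V)$ has $R_{\rm DV}=0$. Its initial vector is not an eigenvector, so $E_{\rm DFS}>0$. ∎

**Proof of part (c).** A silent subspace $V$ that is not a DFS contains a vector that is not a common eigenvector. Starting there and applying $H_V$ violates the equivalence.

Conversely, suppose every silent subspace is a DFS, and let $R_{\rm DV}=0$. After a shift (3), we may assume $\alpha_k\equiv0$ for all $k$. Fix an interval on which $H$ is constant.

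*Step 1.* Let $\mathcal N$ be the space of Hermitian $Y$ such that, almost surely, $\operatorname{tr}Y\pi_t=0$ throughout the interval. For $Y\in\mathcal N$, the drift and martingale parts of $\operatorname{tr}Y\pi_t$ both vanish. By (1), $\mathcal N$ is therefore invariant under $\mathcal L^*$ and every $\mathcal K_{L_k}$. Also $\mathcal L^*\mathbb 1=0$ and $\mathcal K_{L_k}\mathbb 1=X_k\in\mathcal N$.

Put $A=-iH-\frac12\sum_kX_kL_k$. Expansion gives $\mathcal K_A=\mathcal L^*-\frac12\sum_k\mathcal K_{L_k}^2$. So $\mathcal K_A$ and all the $\mathcal K_{L_k}$ map $\mathbb R\mathbb 1+\mathcal N$ into $\mathcal N$.

*Step 2.* Let $\mathcal G$ be the group generated by $e^{sA}$ and $e^{sL_k}$ for real $s$. By Step 1, $g^\dagger g\in\mathbb 1+\mathcal N$ for all $g\in\mathcal G$, so $\|g\psi_t\|=1$. The trajectory thus lies in the subspace $V$ of vectors with bounded $\mathcal G$-orbit. This subspace is invariant under $A$ and all $L_k$.

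The group $e^{sA}|_V$ is bounded, so its determinant has modulus one. With $\Pi$ the orthogonal projection onto $V$, this gives

$$
0=\operatorname{Re}\operatorname{tr}\Pi A\Pi=-\tfrac14\sum_k\operatorname{tr}\big[(\Pi X_k\Pi)^2\big].
$$

Hence $V$ is silent, and so it is a DFS. By continuity of the trajectory, the eigenvalues agree on successive intervals. ∎

**Remark.** Part (c) fails for smooth controls. On $\mathbb C^3$ let $O_kv=e_k\times v$ for $k=1,2,3$, and let $Q_t=\mathbb 1+e^{t-T-2}iO_3$. Give $\mathcal H=\mathbb C^3\oplus\mathbb C^3$ the inner product $Q_{-1}\oplus Q_{T+1}$, and set $L_k=O_k\oplus O_k$. There is a smooth $\theta_t\in(0,1)$ such that $J_tv=(\sqrt{1-\theta_t}\,v,\sqrt{\theta_t}\,v)$ satisfies $J_t^\dagger J_t=Q_t$.

Since $\sum_kO_k^{\top}O_k=2$ and $\sum_kO_k^{\top}O_3O_k=O_3$, Lemma 6 applies with $\tilde L_k=O_k$ and $A=-\mathbb 1$. A real unit vector $\varphi_0$ stays real and of unit length. Thus $\|J_t\varphi_t\|=1$ and $\mathrm{KL_W}=0$.

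However, every nonzero invariant subspace contains one of the form $\{(av,bv):v\in\mathbb C^3\}$. The inner product there is proportional to $Q=\mathbb 1+\varepsilon iO_3$ with $\varepsilon>0$. Since $O_1^\top Q+QO_1=\varepsilon iO_2$ is not a multiple of $Q$, this model has no silent subspace and no nonzero DFS.

## Appendix C. Proof of Theorem 2

**Lemma 7 (Leakage from moments).** *Assume one of the following.*

(i) *$L$ satisfies (C1), and $c=\ell=0$.*

(ii) *$L$ satisfies (C3), $|c|\le2\|L\|$, and $\ell$ is an eigenvalue minimizing $|2\operatorname{Re}\ell-c|$.*

*Then there are $q$ and $C$, depending only on $L$, such that every unit vector satisfies*

$$
\|(L-\ell)\psi\|^2\le C\sum_{j=1}^q|y_j(\psi)|^{2/q}. \tag{7}
$$

*For normal or nilpotent $L$, the values of $q$ in Theorem 2(c) are admissible.*

*Proof.* Each $y_j$ is bounded, so (7) persists when $q$ is increased.

*General channels.* We use Łojasiewicz's inequality [12, Corollary 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^n\le C|f|$ for some positive integer $n$.

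For each of the finitely many $\ell$, the admissible pairs $(c,\psi)$ form such a set. Take $f=\sum_{j=1}^{N^2}y_j^2$ and $g=\|(L-\ell)\psi\|^2$. In both (i) and (ii), no eigenvalue other than $\ell$ has real part $c/2$. Lemma 5 therefore gives the inclusion of zero sets, and (7) follows with $q=\max(2,n,N^2)$.

*Normal channels.* Here $y_2=\|(L+L^\dagger-c)\psi\|^2$. Every eigenvalue $\lambda$ satisfies

$$
|\lambda-\ell|\le C|\operatorname{Re}(\lambda-\ell)|\le C|2\operatorname{Re}\lambda-c| .
$$

The spectral theorem gives $\|(L-\ell)\psi\|^2\le Cy_2$.

*Nilpotent channels.* Here $\ell=0$. The function $p(s)=\|e^{sL}\psi\|^2=e^{cs}\|e^{sM}\psi\|^2$ is a polynomial of degree at most $2m-2$. Put $h=\max_{1\le j\le q}|y_j|^{1/j}$. Leibniz's rule gives

$$
|p^{(j)}(0)-c^j|\le(|c|+h)^j-|c|^j\qquad(j\le q).
$$

In case (ii) we have $q=2m-1$ and $p^{(q)}(0)=0$, so $|c|\le h/(2^{1/q}-1)$. In case (i) we have $c=0$. In both cases $u:=|c|+h\le Ch$, and $p(s)\le e^{u|s|}$.

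Markov's inequality [13] states that a real polynomial of degree at most $n$, bounded in modulus by $b$ on $[-a,a]$, has derivative at most $n^2b/a$ in modulus there. Apply it to $\operatorname{Re}\langle v,e^{sL}\psi\rangle$ for unit $v$, with $a=1/u$ (or $a\to\infty$ if $u=0$). This gives $\|L\psi\|\le\sqrt e\,(m-1)^2u$. Finally,

$$
h^2\le\sum_{j=1}^q|y_j|^{2/j}\le C\sum_{j=1}^q|y_j|^{2/q}.\qquad\blacksquare
$$

**Proof of parts (a)–(c).** Take $c=0$ for the Wiener KL and $c=\bar\alpha_k$ for the drift variance. The corresponding $\ell$ is deterministic and constant in time. Insert $\psi_t$ into (7), integrate, apply Lemma 4, and sum over $k$. This proves the upper bounds.

Suppose now that $K=1$ and that unit eigenvectors $v,v'$ have eigenvalues $\ell\ne\ell'$ with equal real parts. Choose a Hermitian $H'$ with $e^{-iH'}v=v'$. Start at $v$ and apply $H_{\mathbb Cv}$ until time $T/2$, then $H'/\tau$ for a time $\tau$, and then $H_{\mathbb Cv'}$.

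By Duhamel's formula, $\rho_{T/2+\tau}$ is within $C\tau$ of $v'v'^\dagger$ in trace norm. This state is stationary afterwards, so contractivity preserves the bound. By (6), $R_{\rm DV}\le C\tau$. On the other hand, for every eigenvalue $\lambda$,

$$
\lim_{\tau\to0}E_1(\lambda)=\tfrac T2\big(|\ell-\lambda|^2+|\ell'-\lambda|^2\big)\ge\tfrac T4|\ell-\ell'|^2 .\qquad\blacksquare
$$

**Proof of part (d).** Let $\sum_kR_k(c_k)\le r$, with $c_k=0$ or $c_k=\bar\alpha_k$, and put $M_k=L_k-c_k/2$. An eigenvalue $\ell$ nearest to $c_k/2$ satisfies $\|(L_k-\ell)\psi\|\le2\|M_k\psi\|$. So it suffices to prove $\sum_k\mathbb E\int_0^T\|M_k\psi_t\|^2dt\le C\sqrt r$.

Apply the shift (3) and pass to the interaction picture. Then $H=0$, the channels are Hermitian operators $M_k(t)$ of constant norm, and $\mathrm{KL_W}\le r$. Let $\Phi_{t,s}$ be the propagator of (2), and let $\|\cdot\|_W$ denote the norm of $L^2(P_W;\mathcal H)$. Define

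$$
n(t)^2=\sum_k\|M_k(t)\phi_t\|_W^2,\qquad \Gamma_k(t,s)=\operatorname{Re}\mathbb E_W\langle M_k(t)\phi_t,\Phi_{t,s}M_k(s)\phi_s\rangle\quad(s<t).
$$

*Step 1: the correlation is small.* For bounded deterministic real $f$, put $Z_t=\int_0^tf\,dI_k$. Since $\alpha_k$ is bounded, $\mathbb EZ_t^2\le C\int_0^tf^2$. By Itô's formula, $\sigma_t=\mathbb E_W[Z_t\phi_t\phi_t^\dagger]$ solves

$$
\dot\sigma=\mathcal L_t\sigma+f\,(M_k\rho+\rho M_k),\qquad\sigma_0=0 .
$$

The propagator of $\mathcal L_t$ is $B\mapsto\mathbb E_W\Phi_{t,s}B\Phi_{t,s}^\dagger$, and $\Phi_{t,s}$ is independent of $\phi_s$. Duhamel's formula therefore gives

$$
\mathbb E[\alpha_k(t)Z_t]=2\operatorname{tr}M_k(t)\sigma_t=4\int_0^tf(s)\Gamma_k(t,s)\,ds .
$$

Take $f=\Gamma_k(t,\cdot)$ and use Cauchy–Schwarz. This yields $\int_0^t\Gamma_k(t,s)^2ds\le C\,\mathbb E\alpha_k(t)^2$, and hence $\iint_{s<t}\Gamma_k^2\le Cr$.

*Step 2: on short intervals it is nearly of finite rank.* Let $\Delta=[t_0,t_0+h]$ with $h\le1$, and put $E_\Delta=\int_\Delta n^2$. For $s<t$ in $\Delta$, equation (2) and the Itô isometry give

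$$
\|\phi_t-\phi_{t_0}\|_W\le C\sqrt{E_\Delta},\qquad\|(\Phi_{t,s}-\mathbb 1)M_k(s)\phi_s\|_W\le C\sqrt h\,n(s).
$$

Set $u_k(t)=M_k(t)\phi_{t_0}$ and $\Gamma_k^0(t,s)=\operatorname{Re}\mathbb E_W\langle u_k(t),u_k(s)\rangle$. Then

$$
|\Gamma_k-\Gamma_k^0|\le C\Big(\sqrt h\,n(t)n(s)+\sqrt{E_\Delta}\,\big(n(t)+n(s)\big)+E_\Delta\Big).
$$

The right side has $L^2(\Delta^2)$ norm at most $C\sqrt h\,E_\Delta$. Since $\Gamma_k^0$ is symmetric, Step 1 gives $\|\Gamma_k^0\|_{L^2(\Delta^2)}\le C(\sqrt r+\sqrt h\,E_\Delta)$.

*Step 3: taking the trace.* Every $u_k(t)$ lies in the real space $\{Y\phi_{t_0}:Y=Y^\dagger\}$. So $\Gamma_k^0$ is a positive semidefinite kernel of rank at most $N^2$, and its trace $\int_\Delta\|u_k\|_W^2$ is at most $N\|\Gamma_k^0\|_{L^2(\Delta^2)}$. Consequently

$$
E_\Delta\le2\sum_k\int_\Delta\|u_k\|_W^2+ChE_\Delta\le C\sqrt r+C\sqrt h\,E_\Delta .
$$

Choose $h$, depending only on the model, with $C\sqrt h\le\frac12$ and $T/h$ an integer. Absorb the last term and sum over the intervals. ∎

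**Corollary 8 (Infidelity and other detection schemes).**

(i) *For $\ell\in\mathbb C^K$, let $\chi_t$ solve the noiseless Schrödinger equation with Hamiltonian $H+H_\ell$ and $\chi_0=\psi_0$. Then $1-\langle\chi_t,\rho_t\chi_t\rangle\le C\sum_kE_k(\ell_k)$. Theorem 2 therefore bounds this infidelity, with $\ell=0$ or with the minimizing eigenvalues.*

(ii) *Under heterodyne detection, the upper bounds of Theorem 2(a,b) hold for arbitrary Lindblad operators.*

(iii) *The upper bounds of Theorem 2(a–c) hold for mixed initial states and detector efficiencies $\eta_k\in(0,1]$, with $C$ depending also on the $\eta_k$.*

*Proof.* (i) Shift by $\ell$. Duhamel's formula in (2) and the Itô isometry give $\mathbb E_W\|\phi_t-\chi_t\|^2\le C\sum_kE_k(\ell_k)$. The infidelity equals $\mathbb E_W\|(\mathbb 1-\chi_t\chi_t^\dagger)\phi_t\|^2$, which is no larger.

(ii) Heterodyne detection monitors the pair $(L_k,-iL_k)/\sqrt2$. Multiplying both members by a common phase is a real rotation of the pair. It preserves the law of $\pi$, the regularizers and the leakages. Choose the phase so that both members satisfy (C1) and (C3).

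(iii) In (1), both $\xi_k$ and the record drift acquire a factor $\sqrt{\eta_k}$. The proof of Lemma 4 does not use purity, and applies with $w=v/\sqrt{\eta_k}+2\|M\|$. Apply Lemma 7 to $L_k\otimes\mathbb 1$ and a purification of $\pi_t$. Tensoring with $\mathbb 1$ preserves the spectrum, normality and the order of nilpotency. ∎

## Appendix D. Proof of Theorem 3

Theorem 2 supplies the upper bounds, so we prove the lower bounds.

**Proof of part (a).** Take orthonormal eigenvectors $v,v'$ with eigenvalues $\ell\ne\ell'$, choosing $\ell=0$ for the Wiener KL. Let $H=0$ and $\psi_0=\sqrt{1-p}\,v+\sqrt p\,v'$. Solving (2) gives $P=(1-p)P_{2\ell}+pP_{2\ell'}$, so $R_1(2\ell)\le Cp^2$ by (4). The mean populations are constant, so $E_1(\lambda)\ge Tp(1-p)(\ell-\ell')^2$ for every $\lambda$. Take $p$ to be a small multiple of $\sqrt r$. ∎

**Proof of part (b).** Since $L^2=0$ and $N\ge3$, we have $\dim\ker L\ge2$. Choose orthonormal vectors $|g\rangle,|d\rangle\in\ker L$ and $|e\rangle\perp\ker L$ with $L|e\rangle=\kappa|g\rangle$ and $\kappa>0$. For small $\delta>0$ and $\beta\in\mathbb C$ with $|\beta|=\delta$, put

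$$
\Lambda=\frac{\log(1/\delta)}{4T},\qquad\varepsilon_t=\frac\kappa2e^{-\Lambda t},\qquad z_t=\frac\beta{\varepsilon_t},\qquad\mu_t=-\frac{\beta^2}{\varepsilon_t}.
$$

Then $|z_t|\le C\delta^{3/4}$, and

$$
\varepsilon_t|\mu_t|=\delta^2,\qquad|\mu_t|\le C\delta^{7/4},\qquad\int_0^t|\mu_s|^2ds\le\frac{|\mu_t|^2}{2\Lambda}. \tag{8}
$$

*Step 1: the protocol.* For small $\delta$ we have $\zeta_t:=\varepsilon_t(1+|z_t|^2)/\kappa\le3/4$. Define a smooth isometry $J_t:\mathbb C^2\to\mathcal H$ by

$$
J\frac{(1,-z)}{\sqrt{1+|z|^2}}=|g\rangle,\qquad J\frac{(\bar z,1)}{\sqrt{1+|z|^2}}=\zeta|e\rangle+\sqrt{1-\zeta^2}\,|d\rangle .
$$

Set

$$
M=\begin{pmatrix}0&\varepsilon\\ \mu&-2\beta\end{pmatrix},\qquad A=\begin{pmatrix}-|\mu|^2/2&2\bar\mu\beta\\0&-\varepsilon^2/2-2\delta^2\end{pmatrix}.
$$

Since $\beta+M=\varepsilon(1,-z)^\top(z,1)$, we have $(L-\beta)J=JM$. Also $A+A^\dagger+M^\dagger M=0$. Lemma 6 gives a protocol for the channel $L-\beta$ whose linear solution is $J_t\varphi_t$. Here $\varphi=(a,b)$ starts at $(1,0)$ and solves

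$$
da=\big(-\tfrac12|\mu|^2a+2\bar\mu\beta b\big)dt+\varepsilon b\,dI,\qquad b_t=\int_0^tk_{t,s}\,(\mu_sa_s-2\beta b_s)\,dI_s, \tag{9}
$$

with $k_{t,s}=\exp\big(-\int_s^t(\varepsilon^2/2+2\delta^2)\big)\in(0,1]$. Undoing the shift (3) gives a protocol for $L$. By (4) and the Itô isometry in the shifted model,

$$
R_1(2\operatorname{Re}\beta)\le\int_0^T\|x_t\|_2^2\,dt,\qquad x=\langle\varphi,(M+M^\dagger)\varphi\rangle=2\operatorname{Re}\big(\varepsilon\bar ab+\mu\bar ba-2\beta|b|^2\big),
$$

where $\|\cdot\|_p$ is the norm of $L^p(P_W)$.

*Step 2: moment bounds.* The coefficients $A$ and $M$ are bounded uniformly in $\delta$, so $\|a_t\|_4\le C$. The Burkholder–Davis–Gundy inequality gives $\|b_t\|_4^2\le C\int_0^t(|\mu_s|^2+\delta^2\|b_s\|_4^2)\,ds$. Use (8) and Gronwall's lemma, and then the equation for $a$. This yields

$$
\|b_t\|_4\le C|\mu_t|\Lambda^{-1/2},\qquad\|a_t-1\|_4\le C\delta^2. \tag{10}
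$$

It follows that

$$
\|x_t\|_2\le2\varepsilon_t\|\operatorname{Re}b_t\|_2+C\delta^{7/2}. \tag{11}
$$

Moreover $\|\varphi_t\|_2=1$ and $\|M\varphi_t\|_2\le C\delta^{7/4}$. Therefore

$$
E_{\ker}=E_{\rm DFS}=\int_0^T\|(\beta+M)\varphi_t\|_2^2\,dt=T\delta^2(1+o(1)).
$$

*Step 3: choice of phase.* For $\beta=i\delta$, estimates (8), (10) and (11) give $\mathrm{KL_W}\le C\delta^4/\Lambda$.

For $\beta=e^{i\pi/4}\delta$, the coefficient $\mu$ is purely imaginary. Hence $\operatorname{Re}(\mu a-2\beta b)=\operatorname{Re}(\mu(a-1)-2\beta b)$, which has $L^2$ norm at most $C\delta|\mu_s|\Lambda^{-1/2}$ by (10). Equations (9) and (8) then give $\|\operatorname{Re}b_t\|_2\le C\delta|\mu_t|/\Lambda$. By (11), $R_{\rm DV}\le C\delta^6/\Lambda^2$.

In both cases the regularizer is at most $C\delta^{2q}/\log^{q-1}(1/\delta)$, with $q=2$ and $q=3$ respectively. Take $\delta^2=\theta\,\omega_q(r)$ for a small fixed $\theta>0$. For small $r$ we have $\log(1/\delta)\ge\log(1/r)/(4q)$. So the regularizer is at most $r$, while the leakage is at least $T\theta\,\omega_q(r)/2$. ∎

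**Proof of part (c).** Let $\mathcal H$ be the complex polynomials in $(x,y)$ of total degree at most $m-1$, with the inner product of the standard Gaussian measure on $\mathbb R^2$. This describes two bosonic modes holding fewer than $m$ quanta in total. Put $L=\partial_x$, so that $L^m=0$ and $L^\dagger L=x\partial_x-\partial_x^2$. With $b_t=\sqrt{1+T-t}$, take the skew-Hermitian generator

$$
-iH(t)=\frac{x\partial_y-y\partial_x}{2b_t}.
$$

For any polynomial $p$ of degree at most $m-1$, the function $\phi_t=p(x+b_ty+I_t)$ solves the equation in (2). Indeed, both sides equal $\big(\tfrac12p''-\tfrac y{2b_t}p'\big)dt+p'\,dI$. We normalize by dividing by $\|\phi_0\|$.

For the Wiener KL, put $\sigma=0$ and $F(z)=1+z^{2m-2}$, the Butterworth polynomial of filter design. For the drift variance, put $\sigma=1$ and $F(z)=\sum_{j\le2m-2}z^j/j!$. Both are positive on $\mathbb R$. For the second, a minimizer has $z\ne0$ and $F(z)=z^{2m-2}/(2m-2)!$. With $q=2m-2+\sigma$,

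$$
|F(z)-e^{\sigma z}|\le|z|^qe^{|z|}.
$$

Factor $F=|B|^2$ on $\mathbb R$, where $B$ has degree $m-1$ and all its zeros $z_j$ lie in the open upper half-plane. Then $B'(0)/B(0)=-\sum_j1/z_j\ne0$. Take $p(z)=B(\delta z)$ and $c=\sigma\delta$. With $Z$ a standard Gaussian variable,

$$
\|\phi_T\|^2=\mathbb E_ZF\big(\delta(\sqrt2Z+I_T)\big)=e^{c^2+cI_T}+O\big(\delta^qe^{2|I_T|}\big),
$$

$$
\|\phi_0\|^2=\mathbb E_ZF\big(\delta\sqrt{2+T}\,Z\big)=e^{c^2+c^2T/2}+O(\delta^q).
$$

Since $dP_c/dP_W=e^{cI_T-c^2T/2}$, we obtain $dP/dP_c=1+O(\delta^qe^{3|I_T|})$. By (4), $R_1(c)\le C\delta^{2q}$. On the other hand,

$$
E_{\ker}=E_{\rm DFS}=\frac{T\delta^2}{\|\phi_0\|^2}\,\mathbb E_Z\big|B'(\delta\sqrt{2+T}\,Z)\big|^2=T|B'(0)|^2\delta^2(1+o(1)).
$$

Taking $\delta^2$ to be a small multiple of $r^{1/q}$ completes the proof. ∎
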